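# A uniformly superlinear method for constrained systems of monotone polynomial equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a system of $n$ polynomial equations of degree at most $d$ whose mapping is monotone on $\mathbb R^n$, subject to a closed convex constraint. Suppose that a ball containing a solution and a bound for the mapping on that ball are given. We present a deterministic method that reaches relative residual $\varepsilon$ with $\mathrm{poly}(n,d)\log\log(1/\varepsilon)$ evaluations of the mapping and real-number operations, followed by one projection onto the constraint set in a weighted Euclidean norm. Neither nonsingularity nor an error bound is assumed. The mapping need not be a gradient, the degree need not be fixed, and no condition number enters the estimate. The operations are exact arithmetic, comparisons, and rounding of roots to powers of two. In this model the dependence on $\varepsilon$ is optimal for $d\ge3$.

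**Keywords** Monotone equations · Constrained system of nonlinear equations · Singular solutions · Superlinear convergence · Arithmetic complexity

**Mathematics Subject Classifications** 65H10 · 90C30 · 47H05 · 68Q25

## 1 Introduction

Given a mapping $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C\subseteq\mathbb R^n$, we study the system

$$F(x)=0,\qquad x\in C.\tag{1.1}$$

Throughout, $F$ is polynomial of degree at most $d$ and monotone on all of $\mathbb R^n$. This class contains the optimality systems of convex polynomials, with or without linear equality constraints, and those of convex–concave polynomial saddle functions.

Superlinear convergence for monotone equations has been obtained under progressively weaker assumptions. Solodov and Svaiter [14] required a nonsingular Jacobian. Zhou and Toh [18] replaced this by a local error bound. Wang, Wang and Xu [17] and Wang and Wang [16] developed projection methods for (1.1) under such a bound; see also [4]. The recent analysis of Lee and Wright [6] allows Hölder error bounds with exponent greater than $1/2$.

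These results have two limitations. First, their assumptions fail for simple problems. The cubic test problem in [16, Example 5.4] has the solution $(2,0,1,0)$, and its residual at $(2,0,1,\tau)$ is $2|\tau|^3$. Second, the fast rate begins only in a neighborhood that depends on the problem. Deflation [5,7] treats isolated singular zeros, but it is also local, and its cost bounds grow with the multiplicity, which can be $d^n$.

Global bounds are of two kinds. Cutting-plane methods for monotone problems [8,9] have cost polynomial in the dimension and linear in $\log(1/\varepsilon)$. They also underlie the polynomial-time algorithm for convex polynomials of Slot, Steurer and Wiedmer [13]. Renegar [10,11] obtained the dependence $\log\log(1/\varepsilon)$ for polynomial equations, at a cost exponential in $n$.

We show that for monotone polynomial mappings both limitations can be removed at polynomial cost. Suppose that $R$ and $M$ are given, that (1.1) has a solution of norm at most $R$, and that $\|F(x)\|\le M$ for $\|x\|\le R$. Then a point $x\in C$ with $\|F(x)\|\le\varepsilon M$ can be found with

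$$\mathrm{poly}(n,d)\,\log\log(1/\varepsilon)$$

evaluations of $F$ and operations, and one weighted projection onto $C$ (Theorem 5.1). Operations are counted in the exact real-number model of Sect. 2. The method never reads the coefficients of $F$, of which there may be exponentially many. To our knowledge, no such bound polynomial in both $n$ and $d$ was known even for gradients of convex polynomials.

The proof rests on a normal form. Away from $O(n^2d^2)$ exceptional scales, a suitable rescaling of $F$ about its zero is almost weighted homogeneous. The center of such a mapping can be recovered by linear algebra. Cutting planes carry the iteration across the exceptional scales.

Several ingredients have predecessors. The anisotropic neighborhoods and the normal form are modeled on those for convex functions of finite type [2,12], and Lemma 2.1 is an inequality of Korn type. Long steps between few exceptional events occur in the method of Vavasis and Ye [15]. Recovering an unknown shift degree by degree follows [3], where randomization is used. Monotone mappings present difficulties that gradients do not. For example, $(x_1+\sqrt3x_2^2,\,x_2^3)$ is strictly monotone although the symmetric part of its Jacobian is singular everywhere, which is impossible for a polynomial gradient [13].

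Section 2 collects the tools. Section 3 describes the method for strictly monotone mappings and proves its global convergence. Section 4 establishes the rate. Section 5 treats problem (1.1) and gives the lower bound.

## 2 Preliminaries

The mapping $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$, and strictly monotone if equality forces $x=y$. We take the known degree bound $d$ to be at least $3$ and put $p=d+1$. Logarithms are to base $2$.

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or the computation of

$$\rho_j(a)=\min\{2^k\mid k\in\mathbb Z,\ 2^{jk}\ge a\}\quad(a>0),\qquad\rho_j(0)=0,$$

for an integer $2\le j\le p$. The last operation amounts to reading and dividing a binary exponent. The mapping $F$ is accessed only through its values. Its restrictions to lines, and hence its Jacobians, are found by interpolation.

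A positive number is *moderate* if it is at most $2^{(np)^c}$ for an absolute constant $c$. We write $a\lesssim b$ if $a\le Kb$ with $K$ moderate, and $a\asymp b$ if also $b\lesssim a$. The symbol $\mathcal O(\eta)$ denotes an object of norm $\lesssim\eta$, while $O(\cdot)$ hides only absolute constants. A matrix is *well conditioned* if it and its inverse are $\mathcal O(1)$. A number is *small* if it is below the reciprocal of a suitable moderate number. These constants never depend on $F$ or on the accuracy. A product of polynomially many copies of one moderate number is moderate.

For a polynomial $g$, let $|g|$ be the sum of the moduli of its coefficients. Suppose that its number of variables $r$ and a bound $k$ for its degree are polynomial in $n,p$. Lagrange interpolation, one variable at a time, gives

$$|g|\asymp\max_{[0,1]^r}\|g\|,\qquad\text{and for }r=1,\quad |g|\asymp\max_{\tau=0,1,\dots,k}\|g(\tau)\|.\tag{2.1}$$

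For an affine map $g(z)=c+Tz$, the *pullback* of a mapping $P$ is $g^*P(z)=T^\top P(c+Tz)$. It preserves monotonicity, and $(g\circ h)^*=h^*g^*$.

Let $F$ be strictly monotone in the rest of this section. For $t>0$, put

$$q_x(v)=\langle F(x+v)-F(x),v\rangle=\sum_{j=2}^pa_j(x,v),\qquad N_{x,t}(v)=\max_{2\le j\le p}\Big(\frac{|a_j(x,v)|}{t}\Big)^{1/j},$$

where $a_j$ is homogeneous of degree $j$ in $v$. The function $N_{x,t}$ is absolutely homogeneous and positive for $v\ne0$. The polynomial $\sum_ja_j(x,v)\tau^{j-1}$ increases from $0$ to $q_x(v)$ on $[0,1]$. Hence $q_x(v)\asymp\sum_j|a_j(x,v)|$ by (2.1), and with $N=N_{x,t}(v)$,

$$\min\{N^2,N^p\}\lesssim q_x(v)/t\lesssim\max\{N^2,N^p\}.\tag{2.2}$$

**Lemma 2.1** *Let $V$ have at most $n+1$ columns $v_i$, with $N_{x,t}(v_i)\lesssim1$. Let $A$ be the skew-symmetric part of $t^{-1}V^\top F'(x)V$. Then*

$$t^{-1}V^\top\big(F(x+Vu)-F(x)\big)=Au+G(u),\qquad G(0)=0,\quad|G|\lesssim1.$$

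*Proof* Denote the left side by $P(u)$. Let $e,f$ range over the signed coordinate vectors, and put $\kappa=\max_e\langle P(e),e\rangle$. By (2.2), $\kappa\lesssim1$. Monotonicity gives

$$\beta(e,f):=\langle P(e),f\rangle+\langle P(f),e\rangle\le2\kappa.$$

The four numbers $\beta(\pm e,\pm f)$ sum to zero, so $|\beta(e,f)|\le6\kappa$.

Define a skew-symmetric matrix by $A^0_{ij}=(P_i(e_j)-P_j(e_i))/2$. The mapping $Q(u)=P(u)-A^0u$ is monotone, and

$$Q_i(e_j)=\tfrac12\beta(e_i,e_j),\qquad Q_i(-e_j)=\beta(e_i,-e_j)+\tfrac12\beta(e_i,e_j).$$

Thus $\|Q(e)\|_\infty\le9\kappa$. Given $\|u\|_1\le1/2$, choose $e$ with $\langle Q(u),e\rangle=\|Q(u)\|_\infty$. Then

$$\tfrac12\|Q(u)\|_\infty\le\langle Q(u),e-u\rangle\le\langle Q(e),e-u\rangle\le\tfrac{27}2\kappa.$$

After rescaling, (2.1) gives $|Q|\lesssim1$. Finally, $A-A^0$ is the skew-symmetric part of $Q'(0)$. □

The matrix $A$ in this lemma can be arbitrarily large.

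**Lemma 2.2**

(1) *If $q_x(y-x)\le t$, then $N_{x,t}\asymp N_{y,t}$.*

(2) *Given $x$ and $t$, a matrix $B$ with $N_{x,t}(Bu)\asymp\|u\|$ for all $u\in\mathbb R^n$ can be computed with $(np)^{O(1)}$ evaluations and operations.*

*Proof* For (1), let $N_{x,t}(v)=1$ and apply Lemma 2.1 to the columns $y-x$ and $v$. It gives $q_y(v)/t=G_2(1,1)-G_2(1,0)\lesssim1$, so $N_{y,t}(v)\lesssim1$. The hypothesis is symmetric in $x$ and $y$.

For (2), start with $b_i=e_i$. For $i=1,\dots,n$, divide $b_i$ by $\max_j\rho_j(|a_j(x,b_i)|/t)$, so that $1/2<N_{x,t}(b_i)\le1$. Then put

$$\lambda_i(v)=\frac{\langle\nabla q_x(b_i),v\rangle}{\langle\nabla q_x(b_i),b_i\rangle},$$

and replace $b_j$ by $b_j-\lambda_i(b_j)b_i$ for every $j>i$. Let $B$ have the final columns $b_i$.

Since $q_x(\tau b_i)/\tau$ is increasing, the denominator is at least $q_x(b_i)\gtrsim t$. Lemma 2.1 for the columns $b_i$ and $v/N_{x,t}(v)$ therefore gives $|\lambda_i(v)|\lesssim N_{x,t}(v)$. The matrix $(\lambda_i(b_j))$ is unit triangular with entries $\mathcal O(1)$, so it is well conditioned. Hence

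$$\|u\|\lesssim\max_i|\lambda_i(Bu)|\lesssim N_{x,t}(Bu).$$

The reverse inequality follows from Lemma 2.1 with $V=B$ and (2.2). □

The next lemma locates the exceptional scales. It will be applied twice.

**Lemma 2.3** *Let $1>\sigma_1>\dots>\sigma_r>0$ with $\sigma_j-\sigma_{j+1}\ge p^{-2}$, and let*

$$N_s(v)=\max_j2^{\sigma_js}\nu_j(v),\qquad \nu_j\ge0,\quad s\in\mathbb R,\quad v\in\mathbb R^n.$$

*Suppose that, for one moderate $K\ge1$, every $N_s$ is within a factor $K$ of an inner-product norm $\|\cdot\|_s$. Put $L=p^2(1+4\log K)$.*

*There is a set $\Sigma$ of at most $nr$ real numbers with the following property. For every compact interval $\mathcal I$ at distance greater than $2L$ from $\Sigma$, there is a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_r$ such that $N_s=2^{\sigma_js}\nu_j$ on $V_j$ for $s\in\mathcal I$. Moreover, there is a basis $w_1,\dots,w_n$ adapted to this decomposition such that, with $\omega_i=\sigma_j$ for $w_i\in V_j$,*

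$$N_s\Big(\sum_iz_i2^{-\omega_is}w_i\Big)\asymp\|z\|\qquad(s\in\mathcal I).\tag{2.3}$$

*Proof* For $v\ne0$, the function $s\mapsto\log N_s(v)$ is convex and piecewise linear. Call its right derivative the *slope* of $v$. Let $D_j(s)$ be the largest dimension of a subspace whose nonzero vectors all have slope at least $\sigma_j$ at $s$. Each $D_j$ is nondecreasing, so it has at most $n$ jumps. Let $\Sigma$ consist of all these jump points.

Fix $a\in\mathbb R$ and a basis orthogonal for both $\|\cdot\|_a$ and $\|\cdot\|_{a+L}$. For $j<r$, let $U_j(a)$ be spanned by the basis vectors for which the ratio of the second norm to the first exceeds $2^{L(\sigma_j+\sigma_{j+1})/2}$. Let $Z_j(a)$ be spanned by the others.

By the choice of $L$, the average slope over $[a,a+L]$ exceeds $\sigma_{j+1}$ on $U_j(a)$ and is less than $\sigma_j$ on $Z_j(a)$. So slopes on $U_j(a)$ are at least $\sigma_j$ for $s\ge a+L$, and slopes on $Z_j(a)$ are at most $\sigma_{j+1}$ for $s\le a$. In particular,

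$$D_j(a)\le n-\dim Z_j(a)=\dim U_j(a)\le D_j(a+L).$$

Write $\mathcal I=[\alpha,\beta]$, and put $U_j=U_j(\alpha-L)$ and $Z_j=Z_j(\beta+L)$. Their slopes show that $U_j\cap Z_j=\{0\}$. Since $D_j$ is constant on $[\alpha-L,\beta+2L]$, they are complementary. The $U_j$ increase and the $Z_j$ decrease with $j$. Set $U_0=\{0\}$, $U_r=Z_0=\mathbb R^n$ and $V_j=U_j\cap Z_{j-1}$. Then $U_j=U_{j-1}\oplus V_j$, and the slope on $V_j$ is $\sigma_j$ throughout $\mathcal I$. This proves the first assertion.

Let $s\in\mathcal I$ and $v=u+z$ with $u\in U_j$, $z\in Z_j$. The triangle inequality holds for each $N_s$ up to the factor $K^2$, so

$$2^{\sigma_jL}N_s(u)\le N_{s+L}(u)\le K^22^LN_s(v)+K^42^{\sigma_{j+1}L}\big(N_s(v)+N_s(u)\big).$$

Since $2^{L/p^2}=2K^4$, we obtain $N_s(u)\lesssim N_s(v)$. Taking differences, every component $v_j\in V_j$ of $v$ satisfies $N_s(v_j)\lesssim N_s(v)$. Thus $N_s(v)\asymp\max_jN_s(v_j)$. Choosing in each $V_j$ an orthonormal basis for $2^{-\sigma_j\alpha}\|\cdot\|_\alpha$ gives (2.3). □

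We also use the geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ of positive definite matrices. It is monotone in each argument and commutes with congruences [1, Chap. 4].

## 3 Algorithm and convergence analysis

In this section and the next we work under the following assumptions. Strict monotonicity is removed in Sect. 5.

**Assumption:**

(A1) $F$ is a strictly monotone polynomial mapping of degree at most $d$;

(A2) $F$ has a zero $x^*$.

A pair $(x,t)$ with $t>0$ is *certified* if $\langle F(x),x-x^*\rangle\le t$. For instance, any positive $t\ge\|F(x)\|\,\|x-x^*\|$ will do.

The method has two parameters, $\Gamma=2^{(np)^{c_1}}$ and $\delta=2^{-(np)^{c_2}}$. Here $c_1$ is a sufficiently large absolute integer, and $c_2$ is an integer sufficiently large in terms of $c_1$. The implied constants in Lemmas 3.1 and 4.1 depend on neither parameter. The others may depend on $c_1$, but never on $c_2$.

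We first introduce notation for the main step. Suppose that each coordinate $i$ has a *type* $m_i\in\{2,\dots,p\}$. Put

$$\omega_i=1/m_i,\qquad\omega_0=0,\qquad\gamma=1/(8p^4).$$

A term $z^\alpha$ in the $i$th component of a mapping has *weight* $\omega_i+\sum_j\alpha_j\omega_j$. Its *rounded weight* is obtained by replacing each $\omega_j$ by $k_j/(8p^5)$, where $k_j=\lceil8p^5\omega_j\rceil$. For degree at most $d$, the two differ by at most $\gamma$.

Let $[P]_a$ consist of the terms of $P$ whose rounded weight is within $2\gamma$ of $1-a$. Its value at $z$ can be computed from polynomially many values of $P$, by interpolating

$$\tau\mapsto\tau^{k_i}P_i(\tau^{k_1}z_1,\dots,\tau^{k_n}z_n).$$

For an affine map $X(z)=c+\theta z$, regard $c_i$ as the entry in position $(i,0)$. The *depth* of position $(i,j)$ is $\omega_i-\omega_j$. Positive depths are at least $p^{-2}$, and distinct depths differ by at least $p^{-4}=8\gamma$.

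For $a>0$, let $\mathcal X_a$ be the space of affine vector fields whose nonzero entries all have depth $a$. Such a field $X$ is nilpotent, so its flow $\Phi_\tau$ is polynomial in $\tau$ of degree at most $n$. Its *test points* are $\Phi_\tau(e_i)$ for $\tau=0,\dots,nd$ and $i=0,\dots,n$, where $e_0=0$. We put

$$L_XP(z)=P'(z)X(z)+\theta^\top P(z),\qquad\text{so that}\qquad\frac{d}{d\tau}\Phi_\tau^*P=\Phi_\tau^*L_XP.\tag{3.1}$$

**Procedure 3.1** (centering a polynomial mapping $P$)

(a) Start with the list $e_1,\dots,e_n$. For $m=p,p-1,\dots,3$, let $f_m$ be the homogeneous part of degree $m$ of $\langle P(v),v\rangle$. While the list contains a vector $b$ with $|f_m(b)|\ge1/\Gamma$:

- remove $b$ and give it type $m$;
- subtract multiples of $b$ from the remaining vectors to make them orthogonal to $\nabla f_m(b)$;
- orthogonalize them by the Gram–Schmidt process, and scale each to maximum norm $1$.

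Vectors left at the end receive type $2$. Let $\psi$ be the linear map whose columns are the $n$ typed vectors, and give each coordinate the type of its column.

(b) For each positive depth $a$, in increasing order, put $\bar H=[\psi^*P]_0$, $W=[\psi^*P]_a$ and $X=0$. Let $X_1,\dots,X_r$ be the coordinate basis of $\mathcal X_a$. For $i=1,\dots,r$:

- scale $X_i$ so that its largest entry has modulus $1$;
- among the functionals that evaluate one component at one test point of $X_i$, choose $\lambda$ maximizing $|\lambda(L_{X_i}\bar H)|$;
- subtract a multiple of $X_i$ from each $X_j$, $j>i$, to obtain $\lambda(L_{X_j}\bar H)=0$;
- add a multiple of $X_i$ to $X$ to obtain $\lambda(L_X\bar H-W)=0$.

Then replace $\psi$ by $\psi\circ(\mathrm{id}-X)$ and pass to the next depth.

(c) Return $\psi(0)$. If a division by zero is attempted at any stage, return $0$ instead.

**Algorithm 3.1**

*Step 0.* Take a certified pair $(x^0,t_0)$ and set $k=0$.

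*Step 1.* Put $(x,t)=(x^k,t_k)$ and compute $B$ by Lemma 2.2. Let $A$ be the skew-symmetric part of $t^{-1}B^\top F'(x)B$, and solve

$$(I+A)u^0=-t^{-1}B^\top F(x).$$

By symmetric Gaussian elimination with largest diagonal pivots, factor $I+A^\top A=J^\top\Delta J$. Here $\Delta$ is diagonal, and $J$ is unit triangular up to a permutation of columns. Set

$$y=x+Bu^0,\qquad\bar B=BJ^{-1}\operatorname{diag}(\rho_4(\Delta_{ii}))^{-1},\qquad P(u)=t^{-1}\bar B^\top F(y+\bar Bu).$$

*Step 2.* Starting from the ball $\|u\|\le2\Gamma$, make $32n^2\log(4\Gamma/\delta^2)$ cuts as follows. Let the current ellipsoid be $\{u\mid(u-c)^\top\Omega(u-c)\le1\}$. Put $g=P(c)+\delta c$ if $\|c\|\le2\Gamma$, and $g=c$ otherwise. If $g=0$, end this step. Otherwise the next ellipsoid is

$$\Big\{u\ \Big|\ (u-c)^\top\Omega(u-c)+\tfrac1nl(u)(l(u)+1)\le1\Big\},\qquad l(u)=\frac{\langle g,u-c\rangle}{\rho_2(g^\top\Omega^{-1}g)}.$$

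*Step 3.* Apply Procedure 3.1 to $P$. Among its output and the centers from Step 2, choose $u$ minimizing

$$\chi(u)=\|P(u)\|_1(\|u\|_1+\Gamma).$$

Put $x^{k+1}=y+\bar Bu$ and $t_{k+1}=\chi(u)t_k$. If $t_{k+1}=0$, stop, since $x^{k+1}=x^*$. Otherwise increase $k$ by one and return to Step 1.

**Remark 3.1**

(1) Every iteration uses $(np)^{O(1)}$ evaluations and operations.

(2) When all types equal $2$ and $P'(0)$ is nonsingular, part (b) solves the Newton equation. For $n=1$ and $P$ of degree $m-1$ with type $m$, it returns the mean of the complex roots of $P$.

We assume below that the algorithm does not stop. The second rescaling in Step 1 serves to bound the skew-symmetric part, as the next lemma shows.

**Lemma 3.1** *Let $(x,t)$ be certified, and let $B_*$ be any matrix with $N_{x^*,t}(B_*z)\asymp\|z\|$. As in Lemma 2.1, write*

$$t^{-1}B_*^\top F(x^*+B_*z)=A_*z+G_*(z),$$

*and put $S=(I+A_*^\top A_*)^{-1/4}$. Then the zero $u^*$ of $P$ is $\mathcal O(1)$, and there is a well conditioned $T$ such that*

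$$\hat P(z):=T^\top P(u^*+Tz)=SA_*Sz+SG_*(Sz).\tag{3.2}$$

*Furthermore, $|P|\lesssim1$.*

*Proof* By Lemma 2.1 and the definition of $u^0$,

$$t^{-1}B^\top F(x+Bu)=(I+A)(u-u^0)-u+G(u),\qquad|G|\lesssim1.\tag{3.3}$$

Since $q_x(x^*-x)\le t$, the vector $\bar u=B^{-1}(x^*-x)$ is $\mathcal O(1)$. Thus $(I+A)(\bar u-u^0)=\mathcal O(1)$.

Pivoting bounds the entries of $J$ by $1$ in modulus, so $J$ is well conditioned. Consequently, as quadratic forms,

$$J^\top\Delta^{1/2}J=(J^\top J)\#(J^\top\Delta J)\asymp I\#(I+A^\top A).$$

Hence $\|\bar B^{-1}v\|^2\asymp(Q_1\#Q_2)(v)$, where

$$Q_1(v)=\|B^{-1}v\|^2,\qquad Q_2(v)=Q_1(v)+\|AB^{-1}v\|^2=\|(I+A)B^{-1}v\|^2.$$

Since $Q_1\#Q_2\le Q_2$ and $u^*=\bar B^{-1}B(\bar u-u^0)$, we get $u^*=\mathcal O(1)$.

By Lemma 2.2(1), $T_1=B^{-1}B_*$ is well conditioned. Differentiating (3.3) at $\bar u$ gives $A_*=T_1^\top(A+\mathcal O(1))T_1$. Therefore replacing $(B,A)$ by $(B_*,A_*)$ changes $Q_1$ and $Q_2$ by at most moderate factors. The geometric mean of the new forms is $\|(B_*S)^{-1}v\|^2$. So $T=\bar B^{-1}B_*S$ is well conditioned, and (3.2) follows by substitution.

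The choice $B_*=B$ is admissible, and $\|S\|\le1$, $\|SA_*S\|\le1$. Hence $|P|\lesssim1$. □

**Theorem 3.1** *Suppose that (A1) and (A2) hold. Then every pair $(x^k,t_k)$ is certified, $t_{k+1}\lesssim\delta t_k$, and $x^k\to x^*$.*

*Proof* By Lemma 3.1, we may choose $\Gamma$ so that $\|u^*\|\le\Gamma$ for every certified pair. Then

$$\langle F(x^{k+1}),x^{k+1}-x^*\rangle=t_k\langle P(u),u-u^*\rangle\le t_{k+1},$$

which proves certification by induction.

Consider a cut in Step 2. On the half of the ellipsoid where $\langle g,u-c\rangle\le0$, we have $-1\le l(u)\le0$, so that half is retained. Let $\alpha\in(1/4,1]$ be the maximum of $l^2$ on the old ellipsoid. Completing the square shows that the squared ratio of the volumes is at most

$$\frac{(1+\alpha/(4n^2))^n}{1+\alpha/n}\le e^{-\alpha/(4n)}\le e^{-1/(16n)}.$$

So the last ellipsoid has smaller volume than a ball of radius $\delta^2$.

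The strongly monotone mapping $P_\delta(u)=P(u)+\delta u$ has a zero $u_\delta$. Monotonicity of $P$ gives $\langle u_\delta,u_\delta-u^*\rangle\le0$, hence $\|u_\delta\|\le\Gamma$. Unless $u_\delta$ is itself a center, some point within $\delta^2$ of $u_\delta$ is cut off. Cuts with $\|c\|>2\Gamma$ remove no point of the initial ball. So this happens at a center with $\|c\|\le2\Gamma$, and

$$\delta\|c-u_\delta\|^2\le\langle P_\delta(c),c-u_\delta\rangle\le\delta^2\|P_\delta(c)\|\lesssim\delta^2\|c-u_\delta\|.$$

In either case some center satisfies $\|c-u_\delta\|\lesssim\delta$, and then $\chi(c)\lesssim\delta$. For $c_2$ large, it follows that $t_k\to0$. By (2.2) and Lemma 2.2(2), $x^k\to x^*$. □

## 4 Convergence rate

We begin with the normal form. Given types, let $E_m$ be the span of the coordinates of type $m$ and $\pi_m$ the orthogonal projector onto it. Put $E_{\le m}=E_2\oplus\dots\oplus E_m$.

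**Lemma 4.1** *For every compact interval $\mathcal I_0$ there is a set $\Sigma$ of at most $4n^2p^2$ points, containing its endpoints, with the following property. Let $(x,2^{-s})$ be certified with $s\in\mathcal I_0$, and suppose that*

$$\eta=2^{-\gamma\operatorname{dist}(s,\Sigma)}$$

*is small. Then $T$ in (3.2) and types $m_i$ can be chosen so that $\hat P=H+\mathcal O(\eta)$ in coefficient norm, where $H$ has degree at most $d$ and:*

(1) *every term of $H$ has weight within $\gamma$ of $1$;*

(2) *$|\langle H(v),v\rangle|\gtrsim\|v\|^m$ for $v\in E_m$ and $m\ge3$;*

(3) *with $q(z)=\langle\hat P(z),z\rangle\ge0$, every $z$ satisfies*

$$\|z\|\lesssim\|\pi_2\hat P(z)\|+q(z)^{1/p}+q(z)^p.\tag{4.1}$$

*Proof* Apply Lemma 2.3 to $N_s=N_{x^*,2^{-s}}$, with exponents $1/2,\dots,1/p$. Its hypothesis holds by Lemma 2.2(2), and we take $K\ge2n$. Add the endpoints of $\mathcal I_0$ to the resulting set.

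In each gap of this set inside $\mathcal I_0$, remove length $3L$ from both ends. If an interval $\mathcal I$ remains, take its basis $w_i$ and exponents $\omega_i=1/m_i$. Let $B_s$ have columns $2^{-\omega_is}w_i$, and write

$$2^sB_s^\top F(x^*+B_sz)=A_sz+G_s(z)$$

as in Lemma 2.1. Then $|G_s|\lesssim1$ on $\mathcal I$.

For this gap, define $\xi(s,v)=(z,A_sz)$ with $z_i=2^{\omega_is}v_i$. We have

$$\xi(s,v)=2^{s\Lambda}\xi(0,v),\qquad\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_n,1-\omega_1,\dots,1-\omega_n).$$

So Lemma 2.3 also applies to $\|\xi(s,v)\|_\infty$, and yields at most $2np$ further points. Let $\Sigma$ contain all the points obtained, over all gaps. Their number is at most $np+2+2np(np+1)\le4n^2p^2$.

Fix $s$ as in the statement, and put $h=\operatorname{dist}(s,\Sigma)$. Since $\eta$ is small, $h'=h-3L$ is positive. Both applications of Lemma 2.3 are valid on $[s-h',s+h']$.

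*The nonlinear part.* A coefficient of $G_s$ of weight $w$ is proportional to $2^{(1-w)s}$, and it is $\mathcal O(1)$ at $s\pm h'$. If $|w-1|>\gamma$, it is therefore $\mathcal O(\eta)$ at $s$. Thus $G_s=G^0+\mathcal O(\eta)$, where $G^0$ collects the terms with $|w-1|\le\gamma$.

*The skew-symmetric part.* Put $\zeta=2^{-h/p^2}$. By (2.3), the graph of $A_s$ has a basis $\xi_k$, with exponents $\omega_k'$, such that

$$\Big\|\sum_kc_k\xi_k\Big\|\asymp\|c\|,\qquad\|2^{\pm h'(\Lambda-\omega_k'I)}\xi_k\|\lesssim1.$$

Distinct exponents differ by at least $p^{-2}$, so $\Lambda\xi_k=\omega_k'\xi_k+\mathcal O(\zeta)$. Let $\Pi$ be the orthogonal projector onto the graph. Then $(I-\Pi)\Lambda\Pi=\mathcal O(\zeta)$, and by symmetry $\Lambda\Pi-\Pi\Lambda=\mathcal O(\zeta)$.

The two left blocks of $\Pi$ are $Y=(I+A_s^\top A_s)^{-1}$ and $A_sY$. Hence $Y_{il}=\mathcal O(\zeta)$ when $m_i\ne m_l$. Also $A_sYe_l=\mathcal O(\zeta)$ when $m_l>2$, because then $\omega_l<1/2\le1-\omega_i$ for all $i$.

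Make an orthogonal change of coordinates within each type so that $Ye_l=\mu_le_l+\mathcal O(\zeta)$, where $\mu_l=Y_{ll}$. This preserves all the properties obtained so far. The identity $Y-Y^2=(A_sY)^\top A_sY$ gives $\mu_l(1-\mu_l)\lesssim\zeta$ when $m_l>2$.

Put $S=Y^{1/4}$ and $\tilde A=SA_sS$. Then $\tilde A$ is skew-symmetric and $\tilde A^\top\tilde A=I-Y$. Call $l$ *flat* if $m_l>2$ and $\mu_l>1/2$. For flat $l$,

$$\|(I-S)e_l\|^2\le1-\mu_l=\|\tilde Ae_l\|^2\lesssim\zeta.$$

For the other indices with $m_l>2$, we have $\|Se_l\|^2\le\mu_l^{1/2}\lesssim\zeta^{1/2}$. Since $\zeta^{1/4}\le\eta$, it follows that $S=S_0+\mathcal O(\eta)$ with $S_0$ block diagonal. It agrees with $S$ on the block of type $2$, is the identity on the flat coordinates, and is zero on the rest.

*The normal form.* Reassign type $2$ to every coordinate that is not flat. With the new types, $\tilde A=\pi_2\tilde A\pi_2+\mathcal O(\eta)$. Apply Lemma 3.1 with $B_*=B_s$, and put

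$$H(z)=\pi_2\tilde A\pi_2z+S_0G^0(S_0z).$$

Then $\hat P=H+\mathcal O(\eta)$. The second summand involves no reassigned coordinate, so (1) holds. For $v\in E_m$ with $m\ge3$, only terms of degree $m$ occur in $\langle H(v),v\rangle$, and

$$|\langle H(v),v\rangle|=2^s|a_m(x^*,B_sv)|=N_s(B_sv)^m\asymp\|v\|^m.$$

This proves (2).

For (3), put $r=\|Sz\|$. By (2.2) and (2.3), $q(z)\gtrsim\min\{r^2,r^p\}$. Since $\|z\|^2=\|S^2z\|^2+\|\tilde Az\|^2$, equation (3.2) gives

$$\|z\|\le r+\|\tilde Az\|\lesssim r+r^d+\|\pi_2\hat P(z)\|+\eta\|z\|.$$

The last term is absorbed when $\eta$ is small, and (4.1) follows. □

The next lemma shows that the test points detect every field of positive depth. This is what makes the method deterministic.

**Lemma 4.2** *Let $\hat P$ have degree at most $d$, with $|\hat P|\lesssim1$ and $\hat P(0)=0$, and let it satisfy (4.1). Let $X\in\mathcal X_a$, $a>0$, have largest entry of modulus $1$. Then $\|L_X\hat P\|\gtrsim1$ at some test point of $X$.*

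*Proof* Write $X(z)=c+\theta z$ and $\Phi_\tau(z)=e^{\tau\theta}z+b(\tau)$. Suppose that $\|L_X\hat P\|\le\beta$ at all test points, where $0<\beta\le1$. We show that $\beta\gtrsim1$.

Each polynomial $\tau\mapsto L_X\hat P(\Phi_\tau(e_i))$ has degree at most $nd$. By (2.1) and (3.1), the polynomials $\Phi_\tau^*\hat P(e_i)-\hat P(e_i)$ have coefficient norm $\lesssim\beta$.

For $i=0$ this gives $\hat P(b(\tau))=\mathcal O(\beta)$ on $[0,1]$, where $b(\tau)=\mathcal O(1)$. By (4.1) and (2.1), $|b|\lesssim\beta^{1/p}$. In particular, $c=b'(0)=\mathcal O(\beta^{1/p})$.

It follows that the polynomials

$$e^{\tau\theta^\top}\hat P(e^{\tau\theta}e_i)-\hat P(e_i)$$

have coefficient norm $\lesssim\beta^{1/p}$. Their degree is at most $np$, so they are $\mathcal O(1)$ on $[0,\tau_1]$, where $\tau_1=\beta^{-1/(np^2)}$.

Taking the inner product with $e_i$ bounds $q(e^{\tau\theta}e_i)$. Applying $\pi_2$ bounds $\pi_2\hat P(e^{\tau\theta}e_i)$, because positive depth implies $\theta\pi_2=0$. By (4.1), $e^{\tau\theta}e_i=\mathcal O(1)$ on $[0,\tau_1]$. Rescaling $\tau$ in (2.1) gives $\|\theta\|\lesssim1/\tau_1$. Since some entry of $X$ has modulus $1$, we conclude that $1\lesssim\beta^{1/(np^2)}$, that is, $\beta\gtrsim1$. □

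**Lemma 4.3** *In the setting of Lemma 4.1, if $\eta$ is small, Procedure 3.1 returns $u^*+\mathcal O(\eta)$.*

*Proof* Put $P^\circ(u)=T^{-\top}H(T^{-1}(u-u^*))$, so that $|P-P^\circ|\lesssim\eta$. We first run the procedure on $P^\circ$, allowing the following tolerances:

- part (a) may accept any $b$ with $|f_m(b)|\ge1/(2\Gamma)$;
- it may leave the loop for $m$ whenever $|f_m(b)|\le2/\Gamma$ for all vectors in the list;
- part (b) may choose any functional attaining at least half the maximum.

We show that every such run returns exactly $u^*$, that all numbers in it are $\mathcal O(1)$, and that all divisors have modulus $\gtrsim1$.

*Part (a).* Let $m\ge3$ and $v\in E_{\le m}$. A contribution to $f_m(Tv)$ comes from a term of $H$ with at least $m$ factors of type at most $m$, where the component index counts as a factor. Its weight is at most $1+\gamma$. So it has exactly $m$ factors, all of type $m$. Hence

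$$f_m(Tv)=\langle H(\pi_mv),\pi_mv\rangle\qquad(v\in E_{\le m}).\tag{4.2}$$

Let $U$ be the span of the current list. We claim that $TE_{\le m-1}\subseteq U\subseteq TE_{\le m}$ during the loop for $m$, and that $U=TE_{\le m-1}$ at its end. The inclusions hold initially. They survive the removal of a vector $b$, because $\nabla f_m(b)$ annihilates $TE_{\le m-1}$ by (4.2).

If $U\ne TE_{\le m-1}$, then $U$ contains $Tv$ for a unit vector $v\in E_m$. The list is an orthogonal basis of $U$ with lengths in $[1,\sqrt n]$, so one of its vectors satisfies $\|\pi_mT^{-1}b\|\gtrsim1$. By (4.2) and Lemma 4.1(2), $|f_m(b)|\gtrsim1$, with a constant independent of $\Gamma$. For $c_1$ large this exceeds $2/\Gamma$, and the loop continues. This proves the claim.

The pivots $\langle\nabla f_m(b),b\rangle=mf_m(b)$ have modulus $\gtrsim1$. The Gram–Schmidt vectors have length at least $1$, since only multiples of a vector orthogonal to the rest of the list were subtracted. The functionals $\nabla f_m(b)$, followed by the inner products with the vectors of type $2$, form a triangular system with the columns of $\psi$. As in Lemma 2.2, $\psi$ is well conditioned.

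After a permutation of coordinates, $T^{-1}\psi$ is block triangular with respect to the types. Let $D$ be its block diagonal part, which is also well conditioned. Then

$$T^{-1}(\psi(z)-u^*)=Dg(z),\qquad\psi^*P^\circ=g^*H_1,\qquad H_1=D^*H.\tag{4.3}$$

Here the nonzero entries of $g-\mathrm{id}$ have positive depth and are $\mathcal O(1)$. The terms of $H_1$ have weight within $\gamma$ of $1$. Moreover, $H_1=D^*\hat P+\mathcal O(\eta)$, and $D^*\hat P$ satisfies the hypotheses of Lemma 4.2. For small $\eta$, the conclusion of that lemma therefore holds for $H_1$.

*Part (b).* Suppose that, when depth $a$ is reached, (4.3) holds and $g-\mathrm{id}$ has no entries of smaller depth. Let $X^\circ$ be its part of depth $a$.

In the expansion of $g^*H_1$, each use of an entry of $g-\mathrm{id}$ lowers the weight by the depth of that entry. The terms using no such entry form $H_1$. Those using exactly one entry, of depth $a$, form $L_{X^\circ}H_1$. In all other terms the weight is lowered by at least $a+8\gamma$. Hence

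$$\bar H=H_1,\qquad W=L_{X^\circ}H_1.$$

By Lemma 4.2, every pivot $\lambda(L_{X_i}H_1)$ has modulus $\gtrsim1$. After the $i$th elimination, $X^\circ-X$ lies in the span of $X_{i+1},\dots,X_r$. So at the end $X=X^\circ$. The map $g$ is replaced by $g\circ(\mathrm{id}-X^\circ)$, which differs from the identity only at depths greater than $a$. After the last depth, $g=\mathrm{id}$, and (4.3) gives $\psi(0)=u^*$.

We next bound the numbers in part (b). Initially the entries of $g$ of each positive depth $a'$ are at most $\kappa^{a'}$ in modulus, for a moderate $\kappa$. Depths add under composition. So one update preserves this bound with $\kappa$ replaced by $(n+2)^{p^2}\kappa$. There are at most $p^2$ updates, so $g$, $\psi$ and $X^\circ$ remain $\mathcal O(1)$.

Each elimination multiplies the bounds for the $X_j$ and for $X^\circ-X$ by one fixed moderate factor. Before it is scaled, $X_i$ still has an entry equal to $1$, so the scaling divides by a number at least $1$. The interpolation nodes and weights have moderate moduli. This proves the assertions about the run on $P^\circ$.

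*The actual run.* Run the procedure on $P$ and on $P^\circ$ together, with the second run copying the decisions of the first. Count an evaluation of $P$ or $P^\circ$, an absolute value and a maximum as single steps.

By the bounds just proved, there is one moderate $K$ such that every step is $K$-Lipschitz within distance $1/K$ of its arguments in the second run. An evaluation also introduces an error of at most $K\eta$. By induction, corresponding numbers differ by at most $(2K)^j\eta$ after $j$ steps, as long as the copied decisions are within the tolerances.

The number of steps is polynomial. So for small $\eta$ these differences stay below $1/K$, below $1/(2\Gamma)$, and below a quarter of the lower bound for the pivots. The copied decisions are then within the tolerances, and the induction continues to the end. The two outputs differ by $\mathcal O(\eta)$. □

We can now prove the rate.

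**Theorem 4.1** *Suppose that (A1) and (A2) hold. There is an absolute constant $c$ such that, from every certified starting pair, Algorithm 3.1 satisfies*

$$\langle F(x^k),x^k-x^*\rangle\le t_k\le t_0\,2^{-2^{k/(cn^2p^6)}}\qquad(k\ge1).$$

*In particular, $x^k\to x^*$ R-superlinearly.*

*Proof* Put $s_k=\log(1/t_k)$. Fix $\ell\ge2$, take $\Sigma$ from Lemma 4.1 for $[s_0,s_0+\ell]$, and let $h_k=\operatorname{dist}(s_k,\Sigma)$. Consider an iteration with $s_k<s_0+\ell$.

If $\eta=2^{-\gamma h_k}$ is small, Lemmas 3.1 and 4.3 show that the output of the procedure has $\chi\lesssim\eta$. Hence there is a positive $L_1=(np)^{O(1)}$, independent of $c_2$, such that

$$s_{k+1}-s_k\ge\gamma h_k-L_1$$

whenever the right side is positive. By Theorem 3.1, we can choose $c_2$ so that $s_{k+1}-s_k\ge L_1+2$ at every iteration. Both inequalities then always hold, and their average is

$$s_{k+1}-s_k\ge1+\gamma h_k/2.\tag{4.4}$$

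Let $\alpha<\beta$ be consecutive points of $\Sigma$ in $[s_0,s_0+\ell]$. While $s_k$ lies in the first half of $[\alpha,\beta]$, each iteration multiplies $s_k-\alpha+1$ by at least $1+\gamma/2$. In the second half, it multiplies $\beta-s_k$ by at most $1-\gamma/2$, and it leaves the interval once $\beta-s_k<1$. So the interval is crossed in $O(\gamma^{-1}\log\ell)$ iterations.

There are at most $4n^2p^2$ such intervals. Thus $s_k\ge s_0+\ell$ whenever $k\ge cn^2p^6\log\ell$. The algorithm does not depend on $\ell$, so the stated bound follows for $k\ge cn^2p^6$. For smaller $k\ge1$ it follows from $s_k\ge s_0+2$.

Finally, (2.2) and Lemma 2.2(2) give $\|x^k-x^*\|\le c_Ft_k^{1/p}$ for large $k$, with a constant $c_F$ depending on $F$. □

## 5 The constrained problem and optimality of the rate

We return to (1.1). Its solutions may now be singular and nonisolated.

**Theorem 5.1** *Let $F$ be a monotone polynomial mapping on $\mathbb R^n$ of degree at most $d$, and let $C$ be closed and convex. Suppose that $R,M>0$ are given such that (1.1) has a solution of norm at most $R$, and $\|F(x)\|\le M$ for $\|x\|\le R$.*

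*For every $\varepsilon\in(0,1/4]$, a point $y$ and a nonsingular matrix $Z$ can be computed deterministically with*

$$(nd)^{O(1)}\log\log(1/\varepsilon)$$

*evaluations of $F$ and operations, such that the projection*

$$\hat x=\arg\min\{\|Z(x-y)\|\mid x\in C\}$$

*satisfies $\|F(\hat x)\|\le\varepsilon M$. The computation of $y$ and $Z$ does not use $C$.*

*Proof* By scaling, assume $R=M=1$. Then $|F|\lesssim1$ by (2.1). Let $x^\circ$ solve (1.1) with $\|x^\circ\|\le1$. For $\mu\in(0,1/4]$, the mapping $F_\mu(x)=F(x)+\mu x$ satisfies (A1) and (A2). Its zero $x^*$ obeys $\langle x^*,x^*-x^\circ\rangle\le0$, so $\|x^*\|\le1$. All notation below refers to $F_\mu$.

The pair $(0,1)$ is certified. By Theorem 4.1, $O(n^2p^6\log\log(1/\mu))$ iterations give a point $x$ for which $(x,\mu)$ is certified. Perform Step 1 for this pair, obtaining $B,A,u^0,y$, and put $Z=(I+A)B^{-1}$.

Strong monotonicity and $|F_\mu|\lesssim1$ give

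$$\|v\|\le N_{x^*,\mu}(v)\lesssim\mu^{-1/2}\|v\|.$$

By Lemma 2.2, $\|B\|\lesssim1$ and $\|B^{-1}\|\lesssim\mu^{-1/2}$.

Write $x^\circ=x+Bu^\circ$ and $\hat x=x+B\hat u$. We have $q_{x^*}(x-x^*)\le\mu$ and

$$q_{x^*}(x^\circ-x^*)=\mu\langle x^\circ,x^\circ-x^*\rangle\le2\mu.$$

Thus $u^\circ=\mathcal O(1)$. At $u^\circ$, the left side of (3.3) equals $B^\top x^\circ=\mathcal O(1)$. By (3.3) and the definition of $\hat x$,

$$\|(I+A)(\hat u-u^0)\|\le\|(I+A)(u^\circ-u^0)\|\lesssim1.$$

Since $\|(I+A)v\|\ge\|v\|$ for all $v$, the vectors $u^0$, $\hat u$ and $\hat x=x^\circ+B(\hat u-u^\circ)$ are $\mathcal O(1)$. Using (3.3) again gives $\mu^{-1}B^\top F_\mu(\hat x)=\mathcal O(1)$. Therefore

$$\|F(\hat x)\|\le\|F_\mu(\hat x)\|+\mu\|\hat x\|\le K\sqrt\mu,$$

where $K=2^{(np)^c}$ for an absolute integer $c$. Take $\mu=(\varepsilon/K)^2$. Then $\log\log(1/\mu)=O(\log\log(1/\varepsilon)+\log(np))$, which proves the bound. □

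For arithmetic operations and comparisons, the necessity of $\log\log(1/\varepsilon)$ steps in root finding is due to Renegar [10]. We include an argument that also covers the operations $\rho_j$.

**Theorem 5.2** *Suppose that a deterministic algorithm, allowed arbitrary real constants, returns for every $a\in[1,8]$ a number $x$ with $|x^3-a|\le\varepsilon$. Then, as $\varepsilon\to0$, it uses $\Omega(\log\log(1/\varepsilon))$ evaluations and operations for some $a$.*

*Proof* We may give $a$ to the algorithm and replace each evaluation by three operations. Suppose that it always stops within $k$ operations. Write $a=r^3$ and $D=3\cdot2^k$. We follow the computation while shrinking an interval $\mathcal J\subseteq[1,2]$ of values of $r$. On $\mathcal J$, every computed number will be a fixed rational function of $a$, of degree at most $D$ in $r$.

Arithmetic operations require no shrinking. Suppose that a sign test or some $\rho_j$ is applied to a nonconstant rational function $f$. Divide $\mathcal J$ into $2D+1$ equal parts. The interior of one part contains the real part of no zero or pole of $f$. On its middle third, $f$ has constant sign and $|f|$ varies by a factor at most $4^D$. There $|f|$ meets at most $2D+1$ powers of two, each at most $D$ times. So the result of the operation is constant on a subinterval of length $|\mathcal J|D^{-O(1)}$. At the end, $|\mathcal J|\ge2^{-O(k^2)}$.

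On this interval the output is $f(r^3)/g(r^3)$ for polynomials $f$ and $g\ne0$. Since $|x^3-r^3|\ge\frac34|x-r|$, the polynomial $e(r)=f(r^3)-rg(r^3)$ satisfies

$$\max_{r\in\mathcal J}|e(r)|\le2^{D+1}\varepsilon|g|.$$

Its two summands share no monomial, so $|e|\ge|g|$. Interpolation at $D+2$ equally spaced points of $\mathcal J$ gives

$$|e|\le(D/|\mathcal J|)^{O(D)}\max_{r\in\mathcal J}|e(r)|.$$

Hence $\log(1/\varepsilon)=O(k^22^k)$. □

**Remark 5.1** These are complexity results in exact arithmetic, and they do not bound the number of bit operations. The polynomial factor is large, and the method has not been tested numerically. The cost of the final projection depends on $C$ and is not included in the count. For a polyhedron it is one strictly convex quadratic program, and for $C=\mathbb R^n$ it disappears.
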